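\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\rd}{{\mathrm d}}
\newcommand{\eg}{\epsilon_g}
\newcommand{\es}{\epsilon_{\rm sym}}
\begin{document}

\title{Limits of On-line Learning for Multilayer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On-line training of a two-layer network is delayed by a symmetric phase in which the hidden units fail to specialize. For natural gradient descent, Rattray and Saad found numerically that this phase lasts for a time growing as the square of the number $K$ of hidden units. We prove that no on-line algorithm does better. For a soft committee machine with $N$ inputs, any fixed positive output noise and $K$ up to a small power of $N$, every learner which carries at most $N^{2-\gamma}$ bits between examples stays on the plateau for order $K^2N\log N$ examples, whatever its architecture and computing power. An algorithm which stores little more than one weight matrix attains this order, whereas batch learning needs only order $KN$ examples. When the noise variance is proportional to $K$, on-line learning remains slower than batch learning by a power of $N$ at all larger widths up to $N/2$.
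\end{abstract}

\maketitle

\section{Introduction}

In on-line learning a network sees each training example once, adjusts its state and discards the example. When the network has a hidden layer, most of the training time is spent in the symmetric phase. The hidden units have then found the average of the teacher's weight vectors but have not specialized, and the generalization error sits on a plateau~\cite{ss}. The plateau lengthens logarithmically with the input dimension $N$~\cite{biehl} and as a power of the number $K$ of hidden units, and a sequence of learning rules has been proposed to shorten it. In units of $N$ examples, the escape time was found to scale as $K^{8/3}$ for gradient descent and as $K^{5/2}$ for adaptive back-propagation~\cite{ws}. Rattray and Saad~\cite{rs} integrated the dynamics of Amari's natural gradient descent (NGD)~\cite{amari} under a site-symmetric ansatz and obtained $K^2$. They also noticed that NGD does about as well as a locally optimal rule which uses detailed knowledge of the teacher~\cite{vicente}. Since the network has only $KN$ weights, a count of parameters leaves room for a linear law. Is $K^2$ a property of one algorithm, or of on-line learning itself?

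In this paper we prove that it is a property of on-line learning. We assume nothing about the learner except that it keeps at most $N^{2-\gamma}$ bits between examples, for some $\gamma>0$. If the output noise has variance $\sigma^2$, the error remains at its plateau value for a number of examples of order
\begin{equation}
k\,(k+\sigma^2)\,N\log N\ ,\qquad k=\min\bigl(K,\lfloor N^{\gamma/20}\rfloor\bigr)\ .
\label{law}
\end{equation}
For $K\le N^{\gamma/20}$ and $\sigma^2=O(K)$ this is $K^2N\log N$, and we give an on-line algorithm which matches it. For wider networks at a fixed signal-to-noise ratio, where $\sigma^2$ is proportional to $K$, it exceeds the $O(KN)$ examples needed by a batch learner by a power of $N$. No conjecture from complexity theory is used.

Earlier evidence that specialization is hard concerns restricted classes of algorithms. Aubin {\em et al.}~\cite{aubin} found that message passing in wide committee machines fails to specialize far above the number of examples which suffices in principle. Troiani {\em et al.}~\cite{troiani} obtained thresholds for first-order methods when the number of hidden directions is fixed. Lower bounds for stochastic gradient descent are given in~\cite{bagj,barzilai}, and a separation between its one-pass and full-batch versions for a single hidden direction in~\cite{kovacevic}. Lower bounds which assume only limited memory are known for parities~\cite{raz}, for linear regression at high precision~\cite{ssv,openai}, and for problems such as non-Gaussian component analysis and sparse principal components~\cite{dudeja,tradeoffs,garg}. To our knowledge none of these gives the dependence on the width of a sigmoidal network, which is our main concern.

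Our method is to follow the Fisher information about the teacher that is held in the learner's memory. Bounding the Fisher information of a message by its length is due to Barnes, Han and \"Ozg\"ur~\cite{bho}, and we pass to mutual information by a logarithmic Sobolev inequality as in~\cite{aras}. Stopping the process when the posterior becomes large is an idea of Raz~\cite{raz}. The main new step is to split the score of each example into a part which the learner can predict and a martingale remainder. Symmetry makes the first part very small, and a replica argument shows that a short message can retain little of the second.

\section{On-line learning with limited memory}

Let $g$ be an odd, bounded, non-constant activation function with two bounded continuous derivatives. The teacher is the soft committee machine
\begin{equation}
\phi_B(\xi)=\sum_{a=1}^K g(B_a\cdot\xi)\ ,
\end{equation}
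where $B$ is a uniformly random $K\times N$ matrix with orthonormal rows $B_a$. This is the isotropic task of~\cite{rs}, with the common length of the teacher vectors absorbed into $g$. Given $B$, the examples $(\xi,\zeta)$ are independent, with
\begin{equation}
\xi\sim{\cal N}(0,I_N)\ ,\qquad \zeta=\phi_B(\xi)+\sigma\rho\ ,\qquad \rho\sim{\cal N}(0,1)\ .
\end{equation}
The generalization error of a function $\hat\phi$ is $\eg=\frac12\langle(\hat\phi(\xi)-\phi_B(\xi))^2\rangle_\xi$.

An {\em on-line learner with $S$ bits} has a state $M_t\in\{0,1\}^S$. The next state is an arbitrary measurable function of $t$, $M_t$, the current example and a random seed $\omega$ which is independent of the teacher and the data. After $n$ examples the learner outputs an arbitrary function $\hat\phi$ determined by $M_n$ and $\omega$. The seed, and the time and space used within a step, are free. The definition includes finite-precision implementations of gradient descent, momentum methods and NGD, with any learning rate schedule and any student network which fits in memory. The Fisher matrix used by NGD costs nothing, since it can be recomputed from the weights.

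Let $g=\sum_{j\ \rm odd}c_jh_j$ be the expansion of $g$ in orthonormal Hermite polynomials. For unit vectors $u$ and $v$,
\begin{equation}
\langle g(u\cdot\xi)\,g(v\cdot\xi)\rangle_\xi=\sum_j c_j^2\,(u\cdot v)^j\ .
\label{kernel}
\end{equation}
A predictor in the symmetric phase uses only the projection of $\xi$ on $K^{-1/2}\sum_aB_a$. The best function of this projection has error
\begin{equation}
\es=\frac12\sum_{j\ge3}c_j^2\,\bigl(K-K^{2-j}\bigr)\ ,
\end{equation}
which is of order $K$ for $K\geq2$, because $g$ is not linear. For $g(x)={\rm erf}(x/\sqrt2)$ it equals $K/6-(K^2/\pi)\arcsin(1/2K)$, the plateau height found by Saad and Solla~\cite{ss}.

We fix $\gamma\in(0,1]$ and $\sigma_0>0$, and for the lower bound we assume
\begin{equation}
2\le K\le N/2\ ,\qquad \sigma_0\le\sigma\le N\ ,\qquad S\le N^{2-\gamma}\ .
\label{range}
\end{equation}
The letters $C$ and $c$ denote positive constants which depend only on $g$ and $\sigma_0$ and may change from line to line. We take $N$ sufficiently large in terms of $g$, $\sigma_0$ and $\gamma$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm.

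\section{Fisher information framework}
\label{sec_frame}

\subsection{A reduced problem}

Let $k$ be as in Eq.~(\ref{law}) and choose a group of $k$ teacher units. We help the learner by revealing all the other teacher vectors, together with the symmetric direction $\bar B=k^{-1/2}\sum_aB_a$ of the group. Fix a $k\times(k-1)$ matrix $U$ whose columns are orthonormal and orthogonal to $(1,\dots,1)^\T$. The vectors in the group can be written as
\begin{equation}
B_a=k^{-1/2}\bar B+(UW)_a\ .
\label{split}
\end{equation}
The $k-1$ rows of $W$ lie in the orthogonal complement of the revealed vectors, which we identify with $\R^d$, where $d=N-K+k-1\ge N/2$. Given the revealed vectors, $W$ has the uniform law $\pi$ on matrices with orthonormal rows.

Subtracting the known units from the output leaves a reduced example $(\xi,x,\zeta)$. Here $\xi\sim{\cal N}(0,I_d)$, the input component $x\sim{\cal N}(0,1)$ along $\bar B$ is independent of $\xi$, and
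\begin{equation}
\zeta=F(x,W\xi)+\sigma\rho\ ,\qquad F(x,z)=\sum_{a=1}^k g\bigl(k^{-1/2}x+(Uz)_a\bigr)\ .
\label{reduced}
\end{equation}
An original example can be rebuilt from a reduced one by drawing the missing input components from the seed. Every learner for the original problem is therefore a learner with the same memory for the reduced problem.

Eq.~(\ref{reduced}) defines a law $P_W$ for any matrix $W$, and gradients in $W$ will be Euclidean. With $z=W\xi$, the score of one example is
\begin{equation}
\nabla_W\log p(\zeta|x,W\xi)=s\,\xi^\T\ ,\qquad s=\frac{\rho}{\sigma}\,\nabla_zF(x,z)\ ,\qquad |s|\le\frac{C\sqrt k\,|\rho|}{\sigma}\ .
\label{score}
\end{equation}

Write $D(\mu)$ for the Kullback-Leibler divergence of a law $\mu$ from $\pi$. Haar measure on $SO(d)$ satisfies a logarithmic Sobolev inequality with constant $C/d$ in the Frobenius metric~\cite{meckes}, and $\pi$ is its image under a 1-Lipschitz map. Hence, if $\mu$ has a positive $C^1$ density $f$ with respect to $\pi$,
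\begin{equation}
D(\mu)\le\frac Cd\,\E_\mu\|\nabla\log f\|^2\ .
\label{lsi}
\end{equation}
By Herbst's argument, a 1-Lipschitz function $\psi$ satisfies $\pi(|\psi-\E_\pi\psi|>t)\le2e^{-cdt^2}$. The variational formula for $D$ then gives, for every $\mu$,
\begin{equation}
\E_\mu\psi\le\E_\pi\psi+C\sqrt{D(\mu)/d}\ ,\qquad \E_\mu\psi^2\le2\,\E_\pi\psi^2+C\,(D(\mu)+1)/d\ .
\label{conc}
\end{equation}

\subsection{Information in one example and in a block}

The time scale of the symmetric phase is set by
\begin{equation}
\lambda=\frac1{k(k+\sigma^2)}\ ,\qquad\text{which satisfies}\qquad \sigma^{-2}\le Ck^2\lambda\ .
\label{lambda}
\end{equation}
Permutations of the units leave $(x,\zeta)$ unchanged and act irreducibly on $z$, with no fixed vector. Consequently
\begin{equation}
\E[z\,|\,x,\zeta]=0\ ,\qquad \E[zz^\T|\,x,\zeta]=(1+\kappa)\,I
\label{schur}
\end{equation}
for a scalar $\kappa=\kappa(x,\zeta)$. The first identity is the origin of the plateau. The size of $\kappa$ determines how quickly it can be left.

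\begin{lemma}
\label{lem_kappa}
$\E\kappa^2\le C\lambda$.
\end{lemma}

The next lemma says that a learner who knows little about $W$ can predict very little of the vector $s$.

\begin{lemma}
\label{lem_one}
Draw $W\sim\mu$ and then one example from $P_W$. Then
\[
\E\,\bigl|\E[s\,|\,\xi,x,\zeta]\bigr|^2\le C\lambda\left\{\frac{D(\mu)}d+k^4(\log d)^2\left(\frac{k^2}d+\frac{D(\mu)^2}{d^2}\right)\right\}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app_one}. To use the memory constraint we divide the examples into blocks of length $\ell$, where
\begin{equation}
\ell=\lceil N^{1-\gamma/2}\rceil\ ,\qquad \delta=\frac\ell d\ ,\qquad \Lambda=d\sqrt\delta\ ,\qquad b=k^4\delta\,(\log d)^4\ .
\end{equation}
These choices give $S\le\ell^2$, $N^{-\gamma/2}\le\delta\le3N^{-\gamma/2}$ and $k^2/d\le\delta\le k^{-2}$. The main estimate, proved in Appendix~\ref{app_block}, is the following.

\begin{lemma}
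\label{lem_block}
Let $W\sim\mu$, where $\rd\mu/\rd\pi\le2e^\Lambda$. Let $M$ be any function of $\ell$ examples from $P_W$ which takes at most $2^S$ values. Then
\[
\E\,\|\nabla_W\log P_W(M)\|^2\le C\lambda\ell\,\bigl(D(\mu)+db\bigr)\ .
\]
\end{lemma}

The constant multiplying $\lambda\ell D(\mu)$ does not depend on $k$. All other powers of $k$ are confined to the small term $b$.

\subsection{Growth of information}

Lemma~\ref{lem_block} and Eq.~(\ref{lsi}) say that information grows at a relative rate of at most $C\lambda/d$ per example, as long as the posterior density stays below $2e^\Lambda$. We now enforce this condition and iterate.

\begin{proposition}
\label{prop}
There is a constant $c_0=c_0(g,\sigma_0)>0$ with the following property. Suppose that a learner for the reduced problem has $S$ bits and sees $n\le c_0\gamma\lambda^{-1}N\log N$ examples. If its final state and seed determine vectors $v_1,\dots,v_K\in\R^d$ of length at most one, then
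\[
P\Bigl(\max_i|Wv_i|>CN^{-\gamma/8}\Bigr)\le2N^{-\gamma/40}\ .
\]
\end{proposition}

\begin{proof}
Fix the seed. By letting the learner ignore some extra examples, we may run it for $J=\lceil n/\ell\rceil$ complete blocks.

A referee who knows $W$ writes a transcript, without affecting the learner. At the end of each block the referee appends the learner's state. Let $\tau$ be the transcript so far and let $f(W)=P_W(\tau)/\E_\pi P_W(\tau)$ be the posterior density. The referee then tosses a coin which says ``stop'' with probability
\[
p(W)=\frac{f(W)}{f(W)+e^\Lambda}\ ,
\]
and records the result. The transcript ends if the coin says stop. It also ends if the coin says continue but $\E[1-p\,|\,\tau]<1/2$. At each block the second kind of stop is no more probable than the first. On a transcript which is still running after the toss, the posterior density is
\[
\frac{f(1-p)}{\E[1-p\,|\,\tau]}\le2e^\Lambda\ ,
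\]
so Lemma~\ref{lem_block} applies to the next block. There are finitely many transcripts. Since the laws $P_W$ are mutually absolutely continuous, each possible transcript has a positive probability, which is a $C^1$ function of $W$.

Let $h=\nabla_W\log P_W(\tau)$ be the score of the current transcript, and consider
\[
\Psi=4\,\E\bigl[\|h\|^2;\ \text{running}\bigr]+\E\bigl[\|h\|^2;\ \text{stopped}\bigr]\ .
\]
Since $\nabla\log p=(1-p)h$ and $\nabla\log(1-p)=-ph$, a toss changes $h$ to $(2-p)h$ on stopping and to $(1-p)h$ on continuing. As $4(1-p)^3+p(2-p)^2\le4$, the toss does not increase $\Psi$. Nor does a stop of the second kind, which leaves $h$ unchanged. Appending a state adds its conditional score to $h$, and this has mean zero given $W$ and the past. The resulting increase in $\Psi$ is four times the quantity in Lemma~\ref{lem_block}, averaged over the running transcripts.

Let $I_j$ be the mutual information between $W$ and the transcript after $j$ blocks. It is the mean of $D$ over the posterior laws, so Eq.~(\ref{lsi}) bounds it by $C\Psi/d$. We obtain
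\begin{equation}
I_j\le\frac{C\lambda\ell}d\sum_{i<j}(I_i+db)\ ,\qquad\text{and hence}\qquad I_J\le db\,e^{C\lambda\ell J/d}\le C\,db\,N^{\gamma/50}
\end{equation}
if $c_0$ is small enough.

Next we bound the probability of stopping. A coin says stop while $f(W)\le e^{3\Lambda/4}$ with total probability at most $Je^{-\Lambda/4}$. If it says stop while $f(W)>e^{3\Lambda/4}$, the final posterior density $f_J$ satisfies $f_J(W)\ge f(W)p(W)\ge\frac12e^{\Lambda/2}$. Because $\E(\log f_J(W))_+\le I_J+1$, Markov's inequality gives
\[
P(\text{stop})\le2Je^{-\Lambda/4}+\frac{C(I_J+1)}\Lambda\le Ck^4\sqrt\delta\,(\log d)^4N^{\gamma/50}\le N^{-\gamma/40}\ .
\]
Here we used $J\le N^5$, $\Lambda\ge N^{3/4}/2$ and $k^4\sqrt\delta\le2N^{-\gamma/20}$.

If the transcript has not stopped, it contains the final state and so determines the $v_i$, and the posterior density is at most $2e^\Lambda$. Under $\pi$, each $|Wv_i|$ is 1-Lipschitz with mean at most $\sqrt{k/d}\le\delta^{1/4}$. It therefore exceeds $C\delta^{1/4}$ with probability at most $e^{-2\Lambda}$. The posterior probability that this happens for some $i$ is at most $2Ke^{-\Lambda}\le N^{-\gamma/40}$.
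\end{proof}

\section{Generic results for the symmetric phase}

\subsection{A lower bound for all on-line learners}

\begin{theorem}
\label{thm_lower}
Assume Eq.~(\ref{range}) and let $k=\min(K,\lfloor N^{\gamma/20}\rfloor)$. Every on-line learner with $S$ bits which has seen
\[
n\le c_0\,\gamma\,k\,(k+\sigma^2)\,N\log N
\]
examples has mean generalization error
\[
\E\,\eg\ge\bigl(1-CN^{-\gamma/40}\bigr)\,\es\ .
\]
\end{theorem}

\begin{proof}
Let $\cal K$ be the learner's knowledge $(M_n,\omega)$, with $\bar B$ added if $k=K$. Draw $B'$ from the posterior law of $B$ given $\cal K$, using additional independent randomness which we include in the seed. Put $q_{ai}=B_a\cdot B'_i$. The best predictor is $\E[\phi_B|{\cal K}]$, so Eq.~(\ref{kernel}) gives
\begin{equation}
2\,\E\,\eg\ge\sum_{j\ge3}c_j^2\Bigl(K-\E\sum_{a,i}q_{ai}^j\Bigr)\ .
\label{bayes}
\end{equation}
We have dropped the term $j=1$, which is a posterior variance and so is non-negative. The rows of $B'$ are orthonormal, so for $j\geq3$
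\begin{equation}
\sum_i|q_{ai}|^j\le\max_i|q_{ai}|\le1\ .
\label{rowsum}
\end{equation}

Fix $a$ and a group of $k$ units which contains it. Apply Proposition~\ref{prop}, conditionally on the revealed vectors, with $v_i$ the projection of $B_i'$ on $\R^d$. By Eq.~(\ref{split}), outside an event of probability $2N^{-\gamma/40}$,
\begin{equation}
\max_i\bigl|q_{ai}-k^{-1/2}\bar B\cdot B'_i\bigr|\le\eta\equiv CN^{-\gamma/8}\ .
\end{equation}
On the exceptional event we use Eq.~(\ref{rowsum}).

If $k<K$, then $k^{-1/2}\le CN^{-\gamma/40}$, and Eq.~(\ref{rowsum}) gives $\E\sum_iq_{ai}^j\le CN^{-\gamma/40}$.

If $k=K$, then $B'$ has the same symmetric direction as $B$, so $k^{-1/2}\bar B\cdot B_i'=1/K$. Also $\eta\le1/(2K)$. Outside the exceptional event,
\[
\Bigl|\sum_iq_{ai}^j-K^{1-j}\Bigr|\le Kj\,\eta\left(\frac3{2K}\right)^{j-1}\le C\eta
\]
uniformly in $j\ge3$ and $K\ge2$.

In both cases $\E\sum_{a,i}q_{ai}^j\le K^{2-j}+CKN^{-\gamma/40}$. Substituting in Eq.~(\ref{bayes}) and using $\es\ge cK$ proves the theorem.
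\end{proof}

The theorem fixes the height of the plateau as well as its length. For the error function, the height first computed from the equations of motion of gradient descent is a barrier for every on-line learner.

\subsection{Optimal performance and comparison with batch learning}

The following upper bounds use standard tools and are proved in Appendix~\ref{app_alg}. The condition on $g$ holds for the error function.

\begin{theorem}
\label{thm_upper}
Suppose that $c_1c_3\ne0$ and $\sigma^2\le\Delta K$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending also on $g$ and $\Delta$, such that for large $N$ a mean error $\E\,\eg\le\varepsilon K$ is reached

(a) for any $K\le N/2$, by a batch learner with $C_\varepsilon KN$ examples;

(b) for $K\le N^{1/5}$, by an on-line learner with $C_\varepsilon K^2N\log N$ examples and $C_\varepsilon(K+\log N)N\log N$ bits.
\end{theorem}

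Together the two theorems determine the length of the symmetric phase. Take $\gamma<1$, $K\le\min(N^{\gamma/20},N^{(1-\gamma)/2})$ and $\sigma_0^2\le\sigma^2\le\Delta K$. Let the memory be anywhere between that of Theorem~\ref{thm_upper}(b) and $N^{2-\gamma}$ bits. The least number of examples with which an on-line learner can halve the plateau error is then
\begin{equation}
n_{\text{on-line}}=\Theta\bigl(K^2N\log N\bigr)\ ,\qquad\text{while}\qquad n_{\rm batch}=O(KN)\ .
\end{equation}
Extra memory within this range, whether spent on a wider student, on curvature estimates or on stored examples, improves only the constant.

For wider networks, let $N^{\gamma/20}\le K\le N/2$ and $\sigma^2=\Delta K$. This is the usual model in which the output is normalized by $K^{-1/2}$ and the noise level is fixed. Theorem~\ref{thm_lower} gives
\begin{equation}
\frac{n_{\text{on-line}}}{n_{\rm batch}}=\Omega\bigl(N^{\gamma/20}\log N\bigr)\ .
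\end{equation}
In particular, a learner whose memory is comparable to the size of the network needs a power of $N$ examples per weight at every width $K=N^\nu$ with $0<\nu<1$.

\section{Conclusion}

We have shown that the quadratic growth of the symmetric phase, observed by Rattray and Saad for natural gradient descent, is the best scaling available to any on-line learner with subquadratic memory. The reason is that an example reveals the unspecialized directions, to leading order, only through a change of order $1/K$ in their conditional variance. Information about these directions therefore grows at a relative rate of at most order $1/(K^2N)$ per example. The examples contain much more information, which a batch learner can use, but it does not survive compression into the learner's memory.

Several questions are not settled here. The exponent $\gamma/20$ has not been optimized, and we do not know the largest width at which the $K^2$ law holds. The method gives nothing for learners with $N^2$ bits, and so does not cover students whose width is proportional to $N$. The noise may be arbitrarily small but must be positive, whereas the numerical results of~\cite{rs} on the symmetric phase are for noiseless data. Finally, the algorithm which attains the bound is not NGD, and we have not shown that NGD attains it from a random initial condition.

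\appendix

\section{Information in one example}
\label{app_one}

\subsection{Proof of Lemma~\ref{lem_kappa}}

Let $Z_a=k^{-1/2}x+(Uz)_a$ be the activations, which are independent standard Gaussians, and let a bar denote an average over $a$. For fixed $x$, regard $\zeta$ as a function of the Gaussian vector $w=(z,\rho)$, and define
\[
\Theta=z\cdot\nabla_zF=\sum_a(Z_a-\bar Z)\,g'(Z_a)\ ,\qquad
\Gamma=|\nabla_w\zeta|^2=\sum_a\bigl(g'(Z_a)-\overline{g'}\bigr)^2+\sigma^2\ ,\qquad
V=\frac\Theta\Gamma\,\nabla_w\zeta\ .
\]
For a smooth compactly supported $\varphi(x,\zeta)$, two Gaussian integrations by parts give
\[
(k-1)\,\E[\kappa\varphi]=\E\bigl[(|z|^2-k+1)\varphi\bigr]=\E[\Theta\,\partial_\zeta\varphi]=\E[V\cdot\nabla_w\varphi]=\E[(w\cdot V-{\rm div}\,V)\,\varphi]\ .
\]
By the standard inequality $\E(w\cdot V-{\rm div}\,V)^2\le\E|V|^2+\E\|\nabla V\|^2$, it follows that
\begin{equation}
(k-1)^2\,\E\kappa^2\le\E\frac{\Theta^2}\Gamma+2\,\E\frac{|\nabla\Theta|^2}\Gamma+2\,\E\frac{\Theta^2\|\nabla_z^2F\|^2}{\Gamma^2}\ .
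\label{malliavin}
\end{equation}

Since $g$ is odd, the independent variables $Z_ag'(Z_a)$ have mean zero. Also $|\bar Z\sum_ag'(Z_a)|\le C\sqrt k\,|x|$. Hence $\E\Theta^4\le Ck^2$. The bounds on $g'$ and $g''$ give $\E|\nabla\Theta|^4\le Ck^2$ and $\|\nabla_z^2F\|^2\le Ck$. Finally,
\[
\Gamma\ge\sigma^2+\frac12\sum_{i\le k/2}\bigl(g'(Z_{2i})-g'(Z_{2i-1})\bigr)^2\ .
\]
The summands are independent and bounded, and have positive mean. By Hoeffding's inequality, $\Gamma\ge\sigma^2+ck$ outside an event of probability $e^{-ck}$. On that event we still have $\Gamma\ge\sigma^2\ge c(k+\sigma^2)/k$. Thus $\E\Gamma^{-4}\le C(k+\sigma^2)^{-4}$. By the Cauchy-Schwarz inequality the right side of Eq.~(\ref{malliavin}) is at most $Ck/(k+\sigma^2)$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem_one}}

The law of $(x,\zeta)$ is the same for all $W$ with orthonormal rows. Let $P_0$ be the law under which $(x,\zeta)$ has this marginal and $\xi$ is an independent standard Gaussian. Then $\rd P_W/\rd P_0=L(W\xi)$, where $L(z)=p(\zeta|x,z)/p(\zeta|x)$, and $\nabla L=Ls$. Since $|F|\le Ck$ and $\sigma\ge\sigma_0$,
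\begin{align}
\E_0L^2&\le\sup_x\int\sup_z p(\zeta|x,z)\,\rd\zeta\le1+\frac{Ck}\sigma\le Ck\ ,\label{shtarkov}\\
\E_0|\nabla L|^2&\le\sup_x\int\sup_z\bigl(p(\zeta|x,z)\,|s|^2\bigr)\,\rd\zeta\le\frac{Ck^2}{\sigma^2}\ .
\end{align}

For fixed $(x,\zeta)$, expand $L$ and $\nabla L$ in Hermite polynomials of $z$. By Eq.~(\ref{schur}) and integration by parts, both $L-1$ and $\nabla L-\kappa z$ contain only degrees two and higher. Let $W$ and $W'$ be independent draws from $\mu$ and put $R=WW'^\T$. Hermite components of $W\xi$ and $W'\xi$ are orthogonal if their degrees differ, and have correlation at most $\|R\|_{\rm op}^j$ if both have degree $j$. Put $L_\mu=\E_\mu L(W\xi)$ and $G_\mu=\E_\mu\nabla L(W\xi)$. Since $\|R\|_{\rm op}\le1$ and $\E\,{\rm tr}R=\|\E_\mu W\|^2$, we find
\begin{equation}
\E_0(L_\mu-1)^2\le Ck\,\E\|R\|^2\ ,\qquad
\E_0|G_\mu|^2\le\E\kappa^2\,\|\E_\mu W\|^2+\frac{Ck^2}{\sigma^2}\,\E\|R\|^2\ .
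\end{equation}

The example has density $L_\mu$ with respect to $P_0$, and $\E[s|\xi,x,\zeta]=G_\mu/L_\mu$. The event $L_\mu\ge1/2$ therefore contributes at most $2\E_0|G_\mu|^2$ to the quantity in the lemma. By Chebyshev's inequality, the event $L_\mu<1/2$ has probability at most $2\E_0(L_\mu-1)^2$. On this event we use Jensen's inequality and Eq.~(\ref{score}), treating $|\rho|>\log d$ separately. With Lemma~\ref{lem_kappa} and Eq.~(\ref{lambda}) the result is
\begin{equation}
\E\,\bigl|\E[s|\xi,x,\zeta]\bigr|^2\le C\lambda\,\|\E_\mu W\|^2+C\lambda k^4(\log d)^2\bigl(\E\|R\|^2+d^{-1}\bigr)\ .
\label{onesample}
\end{equation}

The first inequality in Eq.~(\ref{conc}), applied to linear functions, gives $\|\E_\mu W\|^2\le CD(\mu)/d$. Next, $\E\|R\|^2=\|\Pi\|^2$, where $\Pi=\E_\mu W^\T W$. Put $A=\Pi/\|\Pi\|$ and $\psi(W)=\|WA^{1/2}\|$. This function is 1-Lipschitz, with $\E_\mu\psi^2=\|\Pi\|$ and $\E_\pi\psi^2\le k\,{\rm tr}A/d\le k/\sqrt d$. The second inequality in Eq.~(\ref{conc}) gives
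\[
\E\|R\|^2\le C\left(\frac{k^2}d+\frac{D(\mu)^2}{d^2}\right).
\]
Substitution in Eq.~(\ref{onesample}) proves the lemma. \qed

\section{Information in a block}
\label{app_block}

We prove Lemma~\ref{lem_block}. Let $\cal D$ be the block of $\ell$ examples and let $X$ be the $\ell\times d$ standard Gaussian matrix with rows $\xi_t^\T$. From vectors $s_1,\dots,s_\ell\in\R^{k-1}$ we form the matrix $s$ with rows $s_t^\T$, and similarly for other letters. The score of the message is
\[
h=h(M,W)=\nabla_W\log P_W(M)=\E[s^\T X\,|\,M,W]\ ,
\]
so the quantity to be bounded is $\E\|h\|^2=\E\langle h,s^\T X\rangle$, with the Frobenius inner product.

We first discretize the scores. Put $\tilde s_t=0$ if $|\rho_t|>\log d$. Otherwise obtain $\tilde s_t$ by rounding each coordinate of $s_t$ towards zero to a multiple of $\sigma^{-1}d^{-3}$. Then $\tilde s_t$ takes at most $d^{Ck}$ values, and $\E|s_t-\tilde s_t|^2\le Ck\sigma^{-2}d^{-6}$. Now define
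\begin{equation}
\hat s_t=\E[\tilde s_t\,|\,{\cal D},\tilde s_1,\dots,\tilde s_{t-1}]\ ,\qquad u_t=\tilde s_t-\hat s_t\ ,\qquad e_t=s_t-u_t\ .
\end{equation}
Given $\cal D$, the $u_t$ are martingale differences. Thus
\begin{equation}
\E[u_t\cdot u_{t'}\,|\,{\cal D}]=0\quad(t\ne t')\ ,\qquad |u_t|^2\le\beta\equiv Ck\sigma^{-2}(\log d)^2\ .
\label{orth}
\end{equation}
We treat the two parts of $s=e+u$ separately.

\subsection{The predictable part}

Fix $t$. Let $\cal Z$ consist of all the examples other than the $t$th, together with $\tilde s_1,\dots,\tilde s_{t-1}$, and let $\mu'$ be the posterior law of $W$ given $\cal Z$. The inputs in $\cal Z$ are independent of $W$. Given these inputs, its outputs and rounded scores have a density $p({\cal Z}|W)$ with respect to the product of Lebesgue and counting measures. By the integral bound in Eq.~(\ref{shtarkov}),
\[
\int\sup_Wp({\cal Z}|W)\le e^H\ ,\qquad H=C\ell k\log d\ .
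\]
The information density $\imath=\log[p({\cal Z}|W)/p({\cal Z})]$ therefore satisfies $P(\imath>H+v)\le e^{-v}$ for $v>0$. Since
\[
D(\mu')=\E\Bigl[\log\frac{\rd\mu}{\rd\pi}(W)+\imath\,\Big|\,{\cal Z}\Bigr]\ ,
\]
the bound on the density of $\mu$ gives
\[
\E D(\mu')\le D(\mu)+H+1\ ,\qquad \E D(\mu')^2\le C(\Lambda^2+H^2)\ .
\]

Given $\cal Z$, the $t$th example is a fresh example from a teacher with law $\mu'$, and $\hat s_t$ is the conditional mean of $\tilde s_t$ given this example. Since $e_t=\hat s_t+s_t-\tilde s_t$, Lemma~\ref{lem_one} yields
\[
\E|e_t|^2\le C\lambda\left\{\frac{D(\mu)+H}d+k^4(\log d)^2\left(\frac{k^2}d+\frac{\Lambda^2+H^2}{d^2}\right)\right\}\le C\lambda\left(\frac{D(\mu)}d+b\right).
\]
The rounding error has been absorbed, and the last step uses $H/d=Ck\delta\log d$, $\Lambda^2/d^2=\delta$ and $k^2/d\le\delta\le k^{-2}$.

Since $\ell\le d$, we have $\|X\|_{\rm op}\le3\sqrt d$ outside an event of probability $2e^{-d/2}$. By H\"older's inequality this event contributes at most $\beta e^{-cd}$ to $\E\|e^\T X\|^2$. Hence
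\begin{equation}
\E\|e^\T X\|^2\le C\lambda\ell\,\bigl(D(\mu)+db\bigr)\ .
\label{predictable}
\end{equation}

\subsection{The martingale part}

The message is formed without knowledge of $W$. If it described $u^\T X$ well for the true teacher, it would do so equally well for many other teachers drawn from the posterior, and would then say too much about $X$. We make this precise using replicas.

Put $\tilde u=u+\sqrt\beta\,\Xi$, where $\Xi$ is an independent standard Gaussian matrix. The integral bound in Eq.~(\ref{shtarkov}) gives $I({\cal D};W)\le\ell\log(Ck)$. The capacity bound for a Gaussian channel gives $I({\cal D};\tilde u|W)\le\E\|u\|^2/(2\beta)\le\ell/2$.

Given $\cal D$, draw $\ell$ independent copies $(W^a,\tilde u^a)$ from the conditional law of $(W,\tilde u)$. Let $\cal R$ consist of these copies and $M$. Mutual information is subadditive over conditionally independent copies, so
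\[
I(X;{\cal R})\le S\log2+\ell\,I({\cal D};W,\tilde u)\le C\ell^2\log d\ .
\]
A law with mean $m$ has divergence at least $|m|^2/2$ from the standard Gaussian. Therefore
\begin{equation}
\E\,\bigl\|\E[X|{\cal R}]\bigr\|^2\le C\ell^2\log d\ .
\label{knowX}
\end{equation}

Consider the $\ell\times d$ matrix
\[
A=\frac1\ell\sum_{a=1}^\ell\tilde u^a\,h(M,W^a)\ ,
\]
which is a function of $\cal R$. Each $(W^a,\tilde u^a,{\cal D})$ has the same law as $(W,\tilde u,{\cal D})$, and $M$ is a function of $\cal D$. Hence $\E\langle A,X\rangle=\E\langle h,u^\T X\rangle$. Conditional independence of the copies gives
\[
\E\|A\|^2\le\frac1\ell\,\E\|\tilde uh\|^2+\E\,\bigl\|\E[uh\,|\,{\cal D}]\bigr\|^2\ .
\]
The first term is at most $2\beta\,\E\|h\|^2$. For the second, let $h^{(i)}\in\R^{k-1}$ be a column of $h$. By Eq.~(\ref{orth}) and Bessel's inequality,
\[
\sum_t\bigl(\E[u_t\cdot h^{(i)}\,|\,{\cal D}]\bigr)^2\le\beta\,\E\bigl[|h^{(i)}|^2\,\big|\,{\cal D}\bigr]\ .
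\]
Summing over columns, we obtain $\E\|A\|^2\le3\beta\,\E\|h\|^2$. With Eq.~(\ref{knowX}) this gives
\begin{equation}
\E\langle h,u^\T X\rangle=\E\bigl\langle A,\E[X|{\cal R}]\bigr\rangle\le\bigl(C\beta\ell^2\log d\bigr)^{1/2}\bigl(\E\|h\|^2\bigr)^{1/2}\ .
\label{martingale}
\end{equation}

By Eq.~(\ref{lambda}), $\beta\ell^2\log d\le C\lambda\ell\,d\,k^3\delta(\log d)^3\le C\lambda\ell\,db$. We now write $\E\|h\|^2=\E\langle h,e^\T X\rangle+\E\langle h,u^\T X\rangle$. The Cauchy-Schwarz inequality with Eq.~(\ref{predictable}) bounds the first term, and Eq.~(\ref{martingale}) bounds the second. Dividing by $(\E\|h\|^2)^{1/2}$ proves the lemma. \qed

\section{Algorithms}
\label{app_alg}

We prove Theorem~\ref{thm_upper}. Constants may now depend on $\Delta$. Both learners output a network $\phi_J$ whose $K\times N$ weight matrix satisfies $\|J\|_{\rm op}\le1$. Such a function has mean zero and is $C\sqrt K$-Lipschitz. For two such matrices the Gaussian Poincar\'e inequality gives
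\begin{equation}
\langle(\phi_J-\phi_{J'})^2\rangle_\xi\le\bigl\langle|J^\T g'(J\xi)-J'^\T g'(J'\xi)|^2\bigr\rangle_\xi\le CK\,\|J-J'\|_{\rm op}^2\ .
\label{poincare}
\end{equation}
In particular $\eg\le CK$ always holds. It is therefore enough to reach $\eg\le C\varepsilon K$ with probability $1-o(1)$, for each fixed $\varepsilon\le1/8$. We use standard facts about nets and Gaussian matrices from~\cite{vershynin}.

\subsection{Fitting within a subspace}

Suppose that we know the projection $P$ on a subspace of dimension $r\ge\log N$, with $\|B-BP\|_{\rm op}\le4\varepsilon$. The matrices with $J=JP$ and $\|J\|_{\rm op}\le1$ have an $\varepsilon$-net in operator norm with at most $(3/\varepsilon)^{Kr}$ elements. By Eq.~(\ref{poincare}), one of these has $\eg\le C\varepsilon^2K$. Each squared residual $(\zeta-\phi_J(\xi))^2$ has sub-exponential norm at most $CK$. By Bernstein's inequality, with $C_\varepsilon Kr$ examples all the training errors on the net are within $\varepsilon K$ of their means, with probability $1-o(1)$. The element with the least training error then has $\eg\le C\varepsilon K$.

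Taking $P=I$ proves part (a). For part (b) we find such a subspace on-line, with $r=\lceil C(K+\log N)\rceil$. The fit then needs only the outputs and the projected inputs, which are $C_\varepsilon Kr^2\le rN$ numbers.

\subsection{Finding the subspace}

We apply the noisy power method~\cite{hardt} to a slice of the third Hermite moment of the data, which was used to train networks in~\cite{janzamin}. Put $m=\lceil C_\varepsilon K^2N\rceil$ and $\bar B=K^{-1/2}\sum_aB_a$.

First average $\zeta\xi$ over $\lceil m\log N\rceil$ examples and normalize the result to a unit vector $v$. The average has mean $c_1\sqrt K\,\bar B$ and mean squared error at most $CKN/(m\log N)$. With probability $1-o(1)$, therefore, $|B_a\cdot v|\ge1/(2\sqrt K)$ for all $a$. Define
\[
T(\xi)=(v\cdot\xi)(\xi\xi^\T-I)-\xi v^\T-v\xi^\T\ ,\qquad
A=\E[\zeta\,T(\xi)]=\sqrt6\,c_3\sum_a(B_a\cdot v)\,B_aB_a^\T\ .
\]
The range of $A$ is the span of the teacher vectors, and its non-zero singular values are at least $a_0=|c_3|/\sqrt K$.

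Start from a uniformly random $N\times r$ matrix $Q$ with orthonormal columns. In each round, average $\zeta\,T(\xi)Q$ over $m$ new examples to obtain $Y=AQ+E$. Then replace $Q$ by an orthonormal basis of an $r$-dimensional space containing the columns of $Y$. We claim that, for large enough $C_\varepsilon$, each round satisfies
\begin{equation}
\|E\|_{\rm op}\le\varepsilon a_0\ ,\qquad \|BE\|_{\rm op}\le\varepsilon a_0\sqrt{r/N}
\label{noise}
\end{equation}
with conditional probability at least $1-CN^{-1/2}$.

Let $P_1$ project on the span of the teacher vectors, $v$ and the columns of $Q$. Its rank is at most $2r$. For unit vectors $y$ and $y'$, the variable $\zeta\,y^\T T(\xi)Qy'$ has $L^p$ norm at most $C\sqrt K\,p^2$. For independent centered variables $X_t$, Rosenthal's inequality in the form given in~\cite{pinelis} states that
\[
\Bigl\|\sum_tX_t\Bigr\|_{L^p}\le C\sqrt p\,\Bigl(\sum_t\E X_t^2\Bigr)^{1/2}+Cp\,\bigl\|\max_t|X_t|\bigr\|_{L^p}\ .
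\]
Take $p=10r$, so that $m^{1/p}\le C$ and $p^5\le m$. Then $\|y^\T Ey'\|_{L^p}\le C\sqrt{Kr/m}$. Markov's inequality and a union bound over $9^{3r}$ pairs of net points give $\|P_1E\|_{\rm op}\le C\sqrt{Kr/m}$, outside an event of probability $N^{-3}$.

The remaining part of the noise is
\[
(I-P_1)E=\frac1m\sum_t(I-P_1)\xi_t\,w_t^\T\ ,\qquad w_t=\zeta_t\bigl((v\cdot\xi_t)Q^\T\xi_t-Q^\T v\bigr)\ .
\]
The $w_t$ are independent of the Gaussian vectors $(I-P_1)\xi_t$. We have $\|\E\,w_tw_t^\T\|_{\rm op}\le CK$. Chebyshev's inequality in the Frobenius norm then gives $\|m^{-1}\sum_tw_tw_t^\T\|_{\rm op}\le CK$, outside an event of probability $Cr^2/m$. Conditioning on the $w_t$ and using the norm bound for a Gaussian matrix gives $\|(I-P_1)E\|_{\rm op}\le C\sqrt{KN/m}$, outside a further event of probability $e^{-cN}$. This proves Eq.~(\ref{noise}).

Let $\theta$ be the least value of $|Q^\T y|$ over unit vectors $y$ in the teacher subspace. Initially $\theta\ge\frac12\sqrt{r/N}$ with probability $1-o(1)$. Whenever this bound and Eq.~(\ref{noise}) hold, the $K$ singular values of $BY$ are at least $a_0\theta/2$. For each such $y$ there is then a vector $y'$, with $|y'|\le2/(a_0\theta)$, such that $Yy'$ projects on the teacher subspace to $y$. The orthogonal component of $Yy'$ has length at most $\|E\|_{\rm op}|y'|\le2\varepsilon/\theta$. Consequently
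\[
\theta_{\rm new}\ge\bigl(1+4\varepsilon^2/\theta^2\bigr)^{-1/2}\ge\min(2\theta,1/2)\ .
\]
After $\lceil\log_2N\rceil$ rounds we have $\theta\ge1/2$. One more round brings every such $y$ within $4\varepsilon$ of the span of $Q$, which is what the fit requires.

The algorithm uses $O(m\log N)$ examples and stores $O(rN)$ numbers. Keeping $O(\log N)$ bits of each changes the averages and the training errors by at most $N^{-10}$, with probability $1-o(1)$, and this is absorbed in the bounds above. The normalized vector $v$ and the basis $Q$ are recomputed from the stored averages when needed. This proves part (b). \qed

\begin{thebibliography}{99}

\bibitem{ss} D.~Saad and S.~A.~Solla, Phys. Rev. Lett. {\bf 74}, 4337 (1995); Phys. Rev. E {\bf 52}, 4225 (1995).

\bibitem{biehl} M.~Biehl, P.~Riegler and C.~W\"ohler, J. Phys. A {\bf 29}, 4769 (1996).

\bibitem{ws} A.~H.~L.~West and D.~Saad, Phys. Rev. E {\bf 56}, 3426 (1997).

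\bibitem{rs} M.~Rattray and D.~Saad, {\em Analysis of natural gradient descent for multilayer neural networks}, arXiv:cond-mat/9901212 (1999).

\bibitem{amari} S.~Amari, Neural Comput. {\bf 10}, 251 (1998).

\bibitem{vicente} R.~Vicente and N.~Caticha, J. Phys. A {\bf 30}, L599 (1997).

\bibitem{aubin} B.~Aubin, A.~Maillard, J.~Barbier, F.~Krzakala, N.~Macris and L.~Zdeborov\'a, in {\em Advances in Neural Information Processing Systems}, Vol.~31 (2018).

\bibitem{troiani} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro and F.~Krzakala, arXiv:2405.15480.

\bibitem{bagj} G.~Ben Arous, R.~Gheissari and A.~Jagannath, J. Mach. Learn. Res. {\bf 22}(106), 1 (2021).

\bibitem{barzilai} D.~Barzilai and O.~Shamir, arXiv:2602.05704.

\bibitem{kovacevic} F.~Kova\v{c}evi\'c, H.~C.~Ji, D.~Wu, M.~Soltanolkotabi and M.~Mondelli, arXiv:2602.02431.

\bibitem{raz} R.~Raz, in {\em Proceedings of the 57th IEEE Symposium on Foundations of Computer Science} (2016); in {\em Proceedings of the 58th IEEE Symposium on Foundations of Computer Science} (2017).

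\bibitem{ssv} V.~Sharan, A.~Sidford and G.~Valiant, in {\em Proceedings of the 51st ACM Symposium on Theory of Computing} (2019).

\bibitem{openai} OpenAI, {\em Memory and precision in noiseless Gaussian regression}, preprint, github.com/openai/math (2026).

\bibitem{dudeja} R.~Dudeja and D.~Hsu, Ann. Statist. {\bf 52}, 131 (2024).

\bibitem{tradeoffs} {\em Memory-sample tradeoffs in high-dimensional statistics}, arXiv:2612.42591.

\bibitem{garg} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan, arXiv:2603.00770.

\bibitem{bho} L.~P.~Barnes, Y.~Han and A.~\"Ozg\"ur, J. Mach. Learn. Res. {\bf 21}(236), 1 (2020).

\bibitem{aras} E.~Aras, K.-Y.~Lee, A.~Pananjady and T.~A.~Courtade, in {\em Proceedings of the IEEE International Symposium on Information Theory} (2019).

\bibitem{meckes} E.~S.~Meckes, {\em The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, Cambridge, 2019), Chap.~5.

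\bibitem{vershynin} R.~Vershynin, {\em High-Dimensional Probability} (Cambridge University Press, Cambridge, 2018).

\bibitem{hardt} M.~Hardt and E.~Price, in {\em Advances in Neural Information Processing Systems}, Vol.~27 (2014).

\bibitem{janzamin} M.~Janzamin, H.~Sedghi and A.~Anandkumar, arXiv:1506.08473.

\bibitem{pinelis} I.~Pinelis, Ann. Probab. {\bf 22}, 1679 (1994), Theorem~4.1.

\end{thebibliography}
\end{document}
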